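\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}

\title{\LARGE \bf Generic Damping Turns Local Identifiability into Global Identifiability up to Symmetry: Physical States Reconstruction of Second-Order Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reconstruction of physical states is studied for uncertain second-order linear systems. Division-free adaptive observers solve this problem when the parameters are rational functions of the input-output data, whereas the usual Jacobian test certifies only local identifiability. It is proved that unknown damping closes this gap. Let some nodes carry an unknown mass, damper and ground spring, and let the undamped model pass the Jacobian test at one point. Then the damped model is generically globally identifiable up to an explicit equivalence. For reciprocal systems damped at every node, this equivalence is just renumbering and rescaling of the nodes. For generic parameters and exact data it follows that: (\emph{i}) one actuated and measured node determines all nodal parameters of any connected reciprocal network with known couplings, if no nontrivial graph automorphism fixes that node; (\emph{ii}) the impedance at one node determines the graph and element values of any connected circuit of RLC resonators, among such circuits with no more branches; (\emph{iii}) three actuated and measured nodes on a face determine the graph, masses, nodal dampers and springs of any 3-connected planar network with ground springs only at those nodes, among networks of the same order with no more springs. For the rationally identifiable networks, an observer is given that converges exponentially under finite excitation and a disturbance from an unknown exosystem of known order.
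\end{abstract}

\section{Introduction}

Adaptive observers estimate the state of a system together with its parameters. The classical designs \cite{kre} work in the observer canonical form, whose coordinates have no physical meaning. Glushchenko and Lastochkin \cite{gl} showed how to return to the physical coordinates without dividing by any estimate, even under a disturbance generated by an unknown exosystem. They assume that the physical parameters are globally identifiable, that certain Jacobians are nonsingular, and that the inverse parameter map is a quotient of heterogeneous mappings. The last premise holds whenever the inverse map is rational. They expect such premises to hold for most physical models. Two types of tools are available to examine this expectation.

Tools of the first type are algebraic. A Jacobian rank test \cite{gw} is inexpensive and applies to networks of masses, springs and dampers \cite{gv}, but it leaves finitely many candidates, whose physical states may differ. Local identifiability does not imply the global one even for generic networks of transfer-function modules \cite{han}. Global identifiability can be decided by elimination \cite{lg,hopy}, but only one model at a time.

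Tools of the second type use the interconnection graph. A chain is determined by its response at one end \cite{gla}. In larger graphs the known region is extended step by step, under the zero forcing condition \cite{bm,wtc}, the two-points condition \cite{bill}, or by frontier propagation \cite{mw}. The conditions of \cite{bm,wtc,bill} need no genericity, but the number of sensors grows with the network. For a planar lattice, \cite{bm} uses a whole side.

The contribution of this paper is a general passage from the rank test to global identifiability (Theorem 1). Making a locally identifiable lossless model \emph{more} uncertain, by adding unknown dampers, removes every ambiguity except those that no linear device attached to the damped nodes could reveal. The rest of the model may depend polynomially on further parameters, and neither reciprocity nor collocation is needed. As a consequence, one or three sensors suffice for large classes of networks of arbitrary size (Theorem 2), and their physical states can be reconstructed (Theorem 3).

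The proof uses the fact that two generic solutions share a tangent space, as in Connelly's work on global rigidity \cite{con}. Recovering a multiplicative structure from a tangent space is inspired by Donagi's symmetrizer method \cite{don}. The planar case uses Schnyder woods \cite{sch,fel}, and the observer follows \cite{kre,drem,gl}.

\textbf{Notation and Definitions.} The $i$th unit vector is $e_i$, and ${\rm adj}$ is the adjugate. For $z\in\mathbb C^n$, $[z]={\rm diag}\{z_1,\dots,z_n,0,\dots,0\}$. A \emph{monomial} matrix has exactly one nonzero entry in each row and column. A property is \emph{generic} if it holds outside a proper complex algebraic subset of the parameter space. It then holds for almost all real parameters. Primes mark a second model.

\textbf{Definition 1.} \emph{A model is rationally identifiable if a fixed real rational map sends finitely many Markov parameters of its transfer matrix to the parameter $\theta$, for generic $\theta$.}

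\textbf{Definition 2.} \emph{A regressor $\varphi$ is finitely exciting on $[0,t_e]$ if $\int_0^{t_e}\varphi\varphi^{\rm T}dt$ is positive definite.}

\section{Problem Statement}

The systems under study are
\begin{equation}\label{sys}
\begin{gathered}
M\ddot q+[d]\dot q+Kq=B(w)u+f\delta,\qquad y=C(w)q,\\
M=M_0(w)+[m],\qquad K=K_0(w)+[k],
\end{gathered}
\end{equation}
where $q\in\mathbb R^\nu$, $u\in\mathbb R^p$, and $\delta$ is a scalar disturbance. The vector $f$ and the real polynomial matrices $M_0,K_0,B,C$ are known. The first $n$ nodes, $1\le n\le\nu$, are called \emph{damped}. They carry unknown masses, dampers and springs $m,d,k\in\mathbb R^n$. The vector $w\in\mathbb R^{n_w}$ collects all other unknowns, and $\theta=(m,d,k,w)$.

One of $m,k$, but not both, may be known. It is then absorbed into $M_0$ or $K_0$ and dropped from $\theta$. Only values of $\theta$ with $\det M\ne0$ are considered. The model is \emph{reciprocal} if $M_0,K_0$ are symmetric and $C=B^{\rm T}$.

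The response of the undamped model with loads $z_i$ at the damped nodes, and the transfer matrix of \eqref{sys}, are
\begin{equation}\label{phi}
\begin{gathered}
\Phi_\theta(z,\tau)=C(\tau M+K+[z])^{-1}B,\\
G_\theta(s)=\Phi_\theta(sd,s^2).
\end{gathered}
\end{equation}
Note that $\Phi_\theta$ does not depend on $d$.

\textbf{Assumption 1.} \emph{Neither $\det M$ nor the principal minor of $M$ on the undamped nodes vanishes identically. An empty minor equals one.}

\textbf{Assumption 2.} \emph{At some $\theta$, the $2n+n_w$ functions of $\tau$}
\begin{equation}\label{rank}
\partial_{z_i}\Phi_\theta(0,\tau),\quad
\tau\,\partial_{z_i}\Phi_\theta(0,\tau),\quad
\partial_{w_j}\Phi_\theta(0,\tau)
\end{equation}
\emph{are linearly independent over $\mathbb C$.}

Assumption 2 is the Jacobian test of the undamped model with respect to $(k,m,w)$. It includes the derivatives in both $k$ and $m$, even if one of them is known.

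The next two assumptions are used only for the observer. Let $\chi$ be the monic characteristic polynomial of \eqref{sys}. With polynomials acting as differential operators, the first output satisfies
\begin{equation}\label{io}
\chi y_1=\textstyle\sum_{j=1}^p b_ju_j+b_\delta\delta ,
\end{equation}
where $b_j/\chi$ and $b_\delta/\chi$ are the transfer functions to $y_1$.

\textbf{Assumption 3.} \emph{The signals $u,y$ are bounded. The disturbance has a minimal monic annihilating polynomial $\rho$, of known degree $n_\delta\ge0$ and with unknown coefficients, which is coprime with $b_\delta$.}

\textbf{Assumption 4.} \emph{Let $N=2\nu+n_\delta$. On some interval $(0,t_e)$ there is no nontrivial relation $\sum_j c_j(\frac{d}{dt})u_j=0$, in the sense of distributions, with polynomials $c_j$ of degree less than $2N$.}

One rectangular pulse per channel, at separated times, meets Assumption 4.

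The goal is to determine which parameters and structures are compatible with $G_\theta$, and to estimate $x={\rm col}\{q,\dot q\}$ from $u,y$ so that
\begin{equation}\label{goal}
\hat x(t)-x(t)\to0\quad\text{exponentially}.
\end{equation}

\section{Main Result}

The solution has three steps. First, all ambiguities of $G_\theta$ are described. Next, the description is applied to networks. Finally, the rational inverse is turned into an observer. The proofs are given in the Appendix, except for the short proof of Theorem 3.

Let $\theta^{(0)}=k$, $\theta^{(1)}=d$, $\theta^{(2)}=m$, and let $\mathcal A$ be the set of $a$ for which $\theta^{(a)}$ is unknown. Thus $\mathcal A$ is $\{0,1,2\}$, $\{0,1\}$ or $\{1,2\}$. Put
\[
g_i(s)=\partial_{z_i}\Phi_\theta(sd,s^2),\qquad h_j(s)=\partial_{w_j}G_\theta(s).
\]
Since $\partial G_\theta/\partial\theta^{(a)}_i=s^ag_i$, the partial derivatives of $G_\theta$ span
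\[
\mathcal T_\theta={\rm span}\{s^ag_i,\ h_j:\ a\in\mathcal A,\ i\le n,\ j\le n_w\}.
\]
The key fact is that this space remembers the nodal sensitivities.

\textbf{Proposition 1.} \emph{Under Assumptions 1 and 2, for generic $\theta$, $\dim\mathcal T_\theta=|\mathcal A|n+n_w$ and}
\begin{equation}\label{sym}
\{g:\ s^ag\in\mathcal T_\theta\ \ \forall a\in\mathcal A\}={\rm span}\{g_1,\dots,g_n\}.
\end{equation}

A \emph{rival} is any model of the form \eqref{sys} that meets Assumption 1 and has the same $n$, the same $\mathcal A$, and $n_w'\le n_w$. Its structure is otherwise arbitrary. In particular, a model is its own rival.

\textbf{Definition 3.} \emph{A parameter $\theta'$ of a rival is a twin of $\theta$ if, for some constant monomial matrix $\Lambda$,}
\begin{equation}\label{twin}
d'=\Lambda d,\qquad \Phi'_{\theta'}(\Lambda z,\tau)\equiv\Phi_\theta(z,\tau).
\end{equation}

Twins have equal transfer matrices. They remain indistinguishable when arbitrary linear devices, rescaled by $\Lambda$, are attached to corresponding damped nodes. The main theorem says that there is no other ambiguity.

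\textbf{Theorem 1.} \emph{Let Assumptions 1 and 2 hold, and fix a rival. For generic $\theta$, every real or complex $\theta'$ with $G'_{\theta'}=G_\theta$ is a twin of $\theta$. In particular, the model is rationally identifiable if and only if a generic $\theta$ has no twin in that model other than itself.}

For reciprocal models, twins are easy to describe.

\textbf{Proposition 2.} \emph{Let $\theta,\theta'$ be twins in reciprocal models, with all $g_i\ne0$. There are a permutation $\pi$ and nonzero constants $\sigma_i$ such that the responses to every input, from rest and with $\delta=0$, satisfy $q_i=\sigma_iq'_{\pi(i)}$ for $i\le n$. If all nodes of both models are damped, the monomial matrix $S$ with $Se_{\pi(i)}=\sigma_ie_i$ satisfies}
\begin{equation}\label{cong}
\begin{gathered}
M'=S^{\rm T}MS,\qquad [d']=S^{\rm T}[d]S,\\
K'=S^{\rm T}KS,\qquad B'=S^{\rm T}B.
\end{gathered}
\end{equation}

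So, in a reciprocal model, each unknown damper acts as an unlabelled and uncalibrated sensor. To apply this to a network it remains to check Assumption 2 and to inspect the graph symmetries. All graphs below are simple.

\textbf{Theorem 2.} \emph{The following hold for generic parameter values.}

\emph{(a) Arbitrary graph, known couplings. Let $\nu=n$, $n_w=0$ and $B=C^{\rm T}=e_1$. Let $M_0,K_0$ be symmetric, and let their nonzero off-diagonal entries define a connected graph. Suppose that $m,d,k$ are unknown, or that $m,d$ are unknown, $M_0=0$ and $K=K_0$ is a Laplacian with positive weights. A fixed rival of this kind can reproduce $G_\theta$ only if its graph is the same up to renumbering of nodes $2,\dots,n$. If no nontrivial graph automorphism fixes node 1, the model is rationally identifiable. For $M_0=0$ and an unweighted Laplacian $K_0$, this condition is also necessary.}

\emph{(b) Arbitrary graph, all elements unknown. Let each edge of a connected graph be a series RLC branch, and let each node be grounded through a parallel RLC branch. Among such circuits with no more branches, the impedance between node 1 and the ground determines the graph and every $R$, $L$ and $C$, up to renumbering. If no nontrivial automorphism fixes node 1, the circuit is rationally identifiable.}

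\emph{(c) Planar graph, all elements unknown. Let each node of a 3-connected planar graph carry a mass with one degree of freedom and a damper to the ground, and let each edge be a spring. Let three nodes of one face be actuated and measured, and let exactly these nodes have ground springs. Their $3\times3$ transfer matrix determines the graph and all element values, up to renumbering of the unmeasured nodes. This holds among all connected networks of this type, planar or not, with the same number of nodes and no more edges. The network is rationally identifiable.}

\emph{In all three cases, $\chi$ and $b_1$ are generically coprime.}

The second alternative in (a) is the linearized swing model of a power grid with known lines and unknown inertias and damping.

For the observer, let $A_0$ be the $N\times N$ upper shift matrix, and choose $\kappa$ so that $A_f=A_0-\kappa e_1^{\rm T}$ is Hurwitz. Introduce the filters
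\begin{equation}\label{fil}
\begin{aligned}
\dot\zeta_0&=A_f\zeta_0+e_Ny_1,&\zeta_0(0)&=0,\\
\dot\zeta_j&=A_f\zeta_j+e_Nu_j,&\zeta_j(0)&=0,\quad 1\le j\le p,\\
\dot\zeta_{p+1}&=A_f\zeta_{p+1},&\zeta_{p+1}(0)&=e_N,
\end{aligned}
\end{equation}
and put $\varphi={\rm col}\{\zeta_0,\dots,\zeta_{p+1}\}$. The last filter accounts exactly for the unknown initial state.

\textbf{Lemma.} \emph{Let model \eqref{sys}, or a network from Theorem 2, be rationally identifiable, with $\chi,b_1$ generically coprime. There are a real polynomial $\mathcal P$ and a real polynomial matrix $\mathcal Q$, depending only on the model, $n_\delta$ and $A_f$, with the following property. For generic $\theta$, along every trajectory meeting Assumptions 3 and 4, $\varphi$ is finitely exciting on $[0,t_e]$, and some constant matrices $\eta,\Psi$ satisfy}
\begin{equation}\label{reg}
y=\eta\varphi,\quad x=\Psi\varphi,\quad
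\mathcal P(\eta)\Psi=\mathcal Q(\eta),\quad\mathcal P(\eta)\ne0 .
\end{equation}

Regressor extension and mixing \cite{drem} give
\[
\begin{gathered}
\Omega(t)=\int_0^te^{-r}\varphi\varphi^{\rm T}dr,\qquad\Delta=\det\Omega,\\
\mathcal Y(t)=\Big(\int_0^te^{-r}y\varphi^{\rm T}dr\Big){\rm adj}\,\Omega=\Delta\eta .
\end{gathered}
\]
Let $\ell$ be an integer exceeding the degrees of $\mathcal P$ and $\mathcal Q$. Then
\[
\mathcal M=\Delta^\ell\mathcal P(\mathcal Y/\Delta),\qquad
\mathcal N=\Delta^\ell\mathcal Q(\mathcal Y/\Delta)
\]
expand into polynomials in $(\mathcal Y,\Delta)$ and are computed without division, as in \cite{gl}. With a gain $\gamma>0$, the observer is
\begin{equation}\label{obs}
\dot{\hat\Psi}=-\gamma\mathcal M(\mathcal M\hat\Psi-\mathcal N),\qquad \hat x=\hat\Psi\varphi .
\end{equation}

\textbf{Theorem 3.} \emph{Under the conditions of the Lemma, all observer signals are bounded and \eqref{goal} holds for every $\hat\Psi(0)$.}

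\emph{Proof.} By \eqref{reg}, $\mathcal N=\mathcal M\Psi$, so $\tilde\Psi=\hat\Psi-\Psi$ obeys $\dot{\tilde\Psi}=-\gamma\mathcal M^2\tilde\Psi$. The determinant $\Delta$ is nondecreasing, hence $|\mathcal M|\ge\Delta(t_e)^\ell|\mathcal P(\eta)|>0$ for $t\ge t_e$. The regressor and the weighted integrals are bounded, and $\hat x-x=\tilde\Psi\varphi$. \hfill$\blacksquare$

\section{Examples}

Two exact calculations show the roles of damping and of Assumption 2.

\emph{Example 1.} Take the path $2-1-3-4$ with the sensor at node 1, $M_0=0$, and $K_0$ equal to minus the adjacency matrix. Without damping, and with $p_i=m_i\tau+k_i$,
\[
\frac1{\Phi_\theta(0,\tau)}=p_1-\Big(\frac1{p_2}+\frac1{p_3-1/p_4}\Big).
\]
For both choices
\[
\begin{aligned}
(p_2,p_3,p_4)&=(\tau+2,\ \tau+4,\ \tau+4),\\
(p_2,p_3,p_4)&=\big(2\tau+10,\ \tfrac23\tau+\tfrac{14}9,\ \tfrac{27}4\tau+18\big),
\end{aligned}
\]
the bracket equals $\frac1{\tau+2}+\frac{1/2}{\tau+3}+\frac{1/2}{\tau+5}$. Any of the three poles can be assigned to node 2, and this persists under small parameter changes. Poles and residues are local coordinates, so the Jacobian is nonsingular, yet no inverse map exists.

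With generic unknown dampers, the same network is rationally identifiable by Theorem 2(a). Genericity cannot be dropped. For proportional damping $d=cm$, the substitution $\tau=s^2+cs$ restores the ambiguity.

\emph{Example 2.} A cascade of two oscillators with known unit masses has
\[
G_\theta(s)=\frac1{(s^2+d_1s+k_1)(s^2+d_2s+k_2)} .
\]
It is locally identifiable when its poles are distinct. The poles $-1,-2,-3,-4$ can be paired so that $\{k_1,k_2\}$ is $\{2,12\}$, $\{3,8\}$ or $\{4,6\}$. These solutions are not twins, since a twin can only permute $k_1,k_2$. The same happens for nearby poles. Here Assumption 2 fails, because $(\tau+k_1)\partial_{z_1}\Phi_\theta=(\tau+k_2)\partial_{z_2}\Phi_\theta$ at $z=0$. So Assumption 2 cannot be replaced by local identifiability of the damped model.

\section{Conclusion}

For second-order systems with unknown nodal damping, one rank test on the undamped model reduces generic global identifiability to the absence of twins. In the fully damped reciprocal case, twins are renumberings and rescalings of nodes. This supplies the rational inverse postulated in \cite{gl} for networks of arbitrary size with one or three sensors.

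The results concern generic parameters and exact data. They give no useful bound on the degree or conditioning of the inverse, whose computation by elimination may be expensive. Assumption 2 is sufficient and is not claimed to be necessary.

\section*{Appendix}

\subsection{Proof of Proposition 1}

Consider the family
\begin{equation}\label{ext}
g_i,\quad sg_i,\quad s^2g_i,\quad s^3g_i,\quad h_j,\quad sh_j .
\end{equation}
Take the point from Assumption 2 and set $d=0$. Then $g_i,s^2g_i,h_j$ are the functions \eqref{rank} at $\tau=s^2$. They are independent and even in $s$. The other members of \eqref{ext} are their products with $s$, which are independent and odd. So \eqref{ext} is independent at this point.

After multiplication by $\det^2(s^2M+s[d]+K)$, all members are polynomial in $(s,\theta)$. Independence is therefore the nonvanishing of a polynomial minor, and it holds generically. This gives the dimension of $\mathcal T_\theta$.

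The inclusion $\supset$ in \eqref{sym} is clear. Conversely, let
\[
s^ag=\textstyle\sum_iP_{a,i}(s)g_i+\sum_jc_{a,j}h_j,\qquad a\in\mathcal A,
\]
where the $c_{a,j}$ are constants and the $P_{a,i}$ contain only powers from $\mathcal A$. For $a,a+1\in\mathcal A$, independence of \eqref{ext} gives
\[
sP_{a,i}=P_{a+1,i},\qquad sc_{a,j}=c_{a+1,j}.
\]
Hence all $c_{a,j}$ vanish. Let $a_0=\min\mathcal A$ and $a_1=\max\mathcal A$. Since $s^{a_1-a_0}P_{a_0,i}$ has degree at most $a_1$, each $P_{a_0,i}$ is a constant multiple of $s^{a_0}$. Thus $g\in{\rm span}\{g_i\}$. \hfill$\blacksquare$

\subsection{Proof of Theorem 1}

\emph{Step 1: a branch of solutions.} By Chevalley's theorem, the pairs $(\theta,\theta')$ that have equal transfer matrices and are not twins form a constructible set. Suppose that its projection to the $\theta$-space is Zariski dense. By generic smoothness, the projection has a holomorphic section $\theta\mapsto\theta'(\theta)$ on some ball. Shrink the ball so that Proposition 1 applies throughout it. It will be shown that $\theta'(\theta)$ is a twin of $\theta$, which is a contradiction.

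Differentiating $G_\theta=G'_{\theta'(\theta)}$ gives $\mathcal T_\theta\subset\mathcal T'_{\theta'}$. The first space has dimension $|\mathcal A|n+n_w$. The second is spanned by $|\mathcal A|n+n'_w$ functions, and $n_w'\le n_w$. Hence the spaces coincide, the functions $s^ag'_l,h'_j$ $(a\in\mathcal A)$ are independent, and the section is locally biholomorphic. Shrink the ball again so that the minors in Assumption 1 are nonzero at both $\theta$ and $\theta'$.

\emph{Step 2: the branch is affine in $d$.} We have $s^ag'_l\in\mathcal T_\theta$ for all $a\in\mathcal A$. By \eqref{sym}, the $n$ independent functions $g'_l$ lie in the span of the $g_i$. Therefore
\[
g_i=\textstyle\sum_l\Lambda_{li}(\theta)\,g'_l
\]
with an invertible matrix $\Lambda(\theta)$ that does not depend on $s$. Multiply this identity by $s^a$ and compare it with the chain rule for $\partial G_\theta/\partial\theta_i^{(a)}$. Independence of the primed derivatives gives, for $a,b\in\mathcal A$,
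\begin{equation}\label{jac}
\frac{\partial\theta'^{(b)}}{\partial\theta^{(a)}}=
\begin{cases}\Lambda,&a=b,\\0,&a\ne b,\end{cases}
\qquad\frac{\partial w'}{\partial\theta^{(a)}}=0 .
\end{equation}
Choose $a\in\mathcal A$ with $a\ne1$. By \eqref{jac}, $\theta'^{(a)}$ does not depend on $d$, so neither does its derivative $\Lambda$.

Now fix all parameters except $d$. Then all primed parameters except $d'$ are fixed, and $d'=\Lambda d+d^0$ with constant $\Lambda,d^0$. Equality of the transfer matrices for an open set of $d$ yields the rational identity
\begin{equation}\label{id}
\Phi_\theta(z,s^2)=\Phi'_{\theta'}(\Lambda z+sd^0,s^2).
\end{equation}

\emph{Step 3: $d^0=0$.} Replacing $s$ by $-s$ in \eqref{id} shows that $\Phi'_{\theta'}(\cdot,s^2)$ is invariant under translation by $2sd^0$. A rational function with this property is constant in the direction $d^0$. Thus $\sum_ld^0_lg'_l=0$, and so $d^0=0$.

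\emph{Step 4: $\Lambda$ is monomial.} Fix a generic $\tau$ and put $F(z)=\det(\tau M+K+[z])$. This polynomial has degree one in each $z_i$. Its part of total degree $n$ is a multiple of $z_1\cdots z_n$, which is nonzero by Assumption 1.

The least common denominator $F_0$ of the entries of $\Phi_\theta(\cdot,\tau)$ divides $F$. By Cramer's rule, these entries stay bounded as any one $z_i\to\infty$, the other variables being generic. If $F_0$ did not contain $z_i$, they would be polynomial in $z_i$, hence independent of it. This contradicts $g_i\ne0$. So $F_0$ contains every variable, and $F/F_0$ is constant.

The same holds for the rival. By \eqref{id}, $F'(\Lambda z)$ is thus proportional to $F(z)$. Comparing the parts of degree $n$ shows that $\prod_l(\Lambda z)_l$ is proportional to $\prod_iz_i$. By unique factorization $\Lambda$ is monomial, which proves \eqref{twin}.

\emph{Step 5: the rational inverse.} Take the model as its own rival. If a generic $\theta$ has no other twin, the map from $\theta$ to the first $4\nu$ Markov parameters is generically injective over $\mathbb C$. In characteristic zero it is then birational onto its image. The map is defined over $\mathbb R$, and hence so is its inverse. Conversely, a rational inverse forces the generic fibre to be a single point, and twins lie in one fibre. \hfill$\blacksquare$

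\subsection{Proof of Proposition 2}

Put $H=\tau M+K$, and let $r_i$ be the $i$th row of $R=(H+[z])^{-1}B$. Define $R',r'_l$ likewise at $z'=\Lambda z$, and write $\Lambda e_i=c_ie_{\pi(i)}$. Differentiating \eqref{twin} in $z_i$ gives
\[
r_i^{\rm T}r_i=c_i\,r'^{\rm T}_{\pi(i)}r'_{\pi(i)}\ne0 .
\]
Over a field such a factorization is unique up to sign. Thus $r_i=\sigma_ir'_{\pi(i)}$ with a constant $\sigma_i$, $\sigma_i^2=c_i$. Setting $z=sd$ and $\tau=s^2$ proves the first claim.

If all nodes are damped, then $R=SR'$ and $S^{\rm T}[z]S=[z']$. The equations for $R$ and $R'$ give
\[
(S^{\rm T}HS-H')R'=S^{\rm T}B-B'.
\]
Differentiation in $z'_l$ yields
\[
(S^{\rm T}HS-H')(H'+[z'])^{-1}e_l\,r'_l=0 .
\]
Every $r'_l$ is nonzero, so $H'=S^{\rm T}HS$, and then $B'=S^{\rm T}B$. Together with $d'=\Lambda d$, this is \eqref{cong}. \hfill$\blacksquare$

\subsection{Proof of Theorem 2}

In all models below every node is damped and $m$ is unknown, so Assumption 1 holds.

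\emph{The rank test for one sensor.} Let $n_w=0$ and $B=C^{\rm T}=e_1$. Suppose that the off-diagonal entries of $H=\tau M+K$ satisfy $H_{ij}\not\equiv0\Leftrightarrow H_{ji}\not\equiv0$ and define a connected graph. Independence of \eqref{rank} is proved for growing connected principal submatrices containing node 1. Within this argument, $g_i$ denotes $\partial_{z_i}\Phi(0,\tau)$ for the current submatrix. For one node the claim is clear.

Let it hold generically for $\bar H$, and add an adjacent node $v$ with coupling column $H_{\bullet v}$ and row $H_{v\bullet}$. Put
\[
\begin{gathered}
\alpha=e_1^{\rm T}\bar H^{-1}H_{\bullet v},\qquad
\beta=H_{v\bullet}\bar H^{-1}e_1,\\
\psi=H_{v\bullet}\bar H^{-1}H_{\bullet v}.
\end{gathered}
\]
For a generic diagonal, $\alpha\beta\not\equiv0$. Indeed, in the expansion of $\alpha$ or $\beta$ in the inverse diagonal entries, a shortest path between 1 and $v$ contributes a monomial that no other walk does. Choose $\tau_0$ with $\bar H(\tau_0)$ invertible and $\alpha(\tau_0)\beta(\tau_0)\ne0$, and set
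\[
H_{vv}=\mu(\tau-\tau_0)+c,\qquad c=(K_0)_{vv}.
\]
In the Laplacian case $\tau_0=0$ works, so $k$ need not be varied. This is because a proper connected principal submatrix of the Laplacian has an entrywise positive inverse.

Block inversion gives $g_v=-\alpha\beta/(H_{vv}-\psi)^2$. Each other $g_i$ is a polynomial in $1/(H_{vv}-\psi)$ whose coefficients are regular at $\tau_0$ and whose constant term is the sensitivity $\bar g_i$ for $\bar H$. Suppose that, along a sequence $\mu\to\infty$,
\[
\sum_{i\ne v}(a_i+b_i\tau)g_i+\big(a_v+b_v\mu(\tau-\tau_0)\big)g_v=0,
\]
with coefficient vectors of unit norm. Pass to a subsequence on which they converge.

At a fixed generic $\tau$, the last term tends to zero and $g_i\to\bar g_i$. By induction, $a_i,b_i\to0$ for $i\ne v$. At $\tau=\tau_0+\vartheta/\mu$, with $\vartheta$ fixed and generic, all $g_i$ stay bounded. The limiting coefficients therefore satisfy
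\[
\frac{(a_v+b_v\vartheta)\,\alpha(\tau_0)\beta(\tau_0)}{(\vartheta+c-\psi(\tau_0))^2}=0 .
\]
So they all vanish, a contradiction. Assumption 2 follows.

\emph{Coprimality.} Write $\Phi(0,\tau)=P/Q$ with $Q=\det H/\det M$. The $2n$ independent functions \eqref{rank} have the form $(QP_1-PQ_1)/Q^2$ with $\deg P_1,\deg Q_1<n$. Such functions span a space of dimension at most $2n-\deg\gcd(P,Q)$. Hence $P,Q$ are coprime. So $b_1=P(s^2)$ and $\chi=Q(s^2)$ are coprime at $d=0$, and therefore generically.

\emph{Part (a).} Theorem 1 and Proposition 2 give \eqref{cong}. From $S^{\rm T}e_1=e_1$ we get $\pi(1)=1$ and $\sigma_1=1$. The off-diagonal entries show that $\pi$ is a graph isomorphism.

If the rival is the model itself and $\pi$ is the identity, then $\sigma_i\sigma_j=1$ on every edge. By connectivity $S=I$, so $\theta'=\theta$. Conversely, for an unweighted Laplacian, a nontrivial automorphism fixing node 1 permutes the nodal parameters without changing $G_\theta$.

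\emph{Part (b).} Let $E$ be the oriented incidence matrix, $\phi$ the node fluxes and $\iota$ the edge currents. Kirchhoff's laws, with the edge equations differentiated once, read
\[
\begin{aligned}
C_i\ddot\phi_i+R_i^{-1}\dot\phi_i+L_i^{-1}\phi_i+(E\iota)_i&=(e_1)_iu,\\
L_e\ddot\iota_e+R_e\dot\iota_e+C_e^{-1}\iota_e-(E^{\rm T}\ddot\phi)_e&=0 .
\end{aligned}
\]
With $y=\phi_1$, this is \eqref{sys} with one damped node per branch, and the impedance is $sG_\theta(s)$. The off-diagonal blocks of $H$ are $E$ and $-\tau E^{\rm T}$, so the rank test above applies. Coprimality excludes circuits with fewer branches. There are finitely many graphs with the same number of branches, and Theorem 1 applies to each.

Conjugation by ${\rm diag}\{I,\sqrt{-\tau}\,I\}$ preserves $\Phi$ and makes $H$ symmetric, with off-diagonal block $\sqrt{-\tau}\,E$. The proof of Proposition 2 applies unchanged over $\mathbb C(\sqrt{-\tau})$. It gives $H'=S^{\rm T}HS$ for the symmetrized matrices, with $\pi(1)=1$ and $\sigma_1=1$.

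The nonzero entries of $E,E'$ are $\pm1$, so all $\sigma_i=\pm1$ by connectivity. Thus $\pi$ preserves the triples $(m_i,d_i,k_i)$ and is an isomorphism of the node--edge incidence graphs. These graphs are connected and bipartite, and $\pi$ fixes node 1, so it maps nodes to nodes and edges to edges. If it must be the identity, Theorem 1 gives the rational inverse.

\emph{Part (c): reduction to \eqref{sys}.} Let the sensors be nodes $1,2,3$, and let there be $n_E$ edges. Choose a spanning forest of three trees, each containing one sensor. A unique diagonal congruence, equal to one at the sensors, makes all forest entries of $K$ equal to $-1$. The result is a reciprocal model \eqref{sys} with $M_0=0$ and free $m,d,k$. Its $n_w=n_E-n+3$ further parameters are the remaining edge entries.

Both models have $2n+n_E+3$ parameters. The scaling can be recovered generically: the vector of its reciprocals is the unique vector that equals one at the sensors and is annihilated by the unmeasured rows of the scaled stiffness matrix. So the change of parameters is birational and preserves genericity. Each competing network reduces in the same way to one of finitely many rivals.

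\emph{Part (c): the rank test.} Draw the face containing the sensors as the outer one. The following facts on Schnyder woods and their region vectors are due to Schnyder \cite{sch} for triangulations and to Felsner \cite{fel} for 3-connected plane graphs. There are spanning trees $T_b$ directed towards $b=1,2,3$, and vectors $X(i)\in\mathbb Z^3$ with constant coordinate sum, such that:
\begin{itemize}
\item each edge lies in exactly one tree, or in exactly two with opposite directions;
\item along an arc of $T_b$ the coordinate $X_b$ strictly increases and the other two do not increase. Both strictly decrease if the edge lies in only one tree.
\end{itemize}
Give edge $ij$ the length $\ell_{ij}=\|X(i)-X(j)\|_\infty$. A step along it raises $X_b$ by at most $\ell_{ij}$, with equality exactly when the step is an arc of $T_b$. Hence the path $T_b(v)$ from $v$ to $b$ in $T_b$ is the unique shortest path. Denote its length by $\ell(v,b)$.

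Let $A$ be the symmetric matrix with distinct diagonal entries $\alpha_i$, edge entries $-\omega_{ij}\varepsilon^{\ell_{ij}}$, and zeros elsewhere. Near $\varepsilon=0$, its eigenvalues $\lambda_v$ and normalized eigenvectors $U_v$ are analytic in $(\alpha,\omega,\varepsilon)$, with $\lambda_v=\alpha_v$ and $U_v=e_v$ at $\varepsilon=0$. For $j\ne v$,
\[
(\alpha_j-\lambda_v)U_v(j)=\textstyle\sum_{i\sim j}\omega_{ij}\varepsilon^{\ell_{ij}}U_v(i).
\]
Iterating this equation expresses $U_v(b)$ as a sum over walks, in which the shortest path dominates:
\begin{equation}\label{lead}
\varepsilon^{-\ell(v,b)}U_v(b)=
\frac{\prod_{ij\in T_b(v)}\omega_{ij}}{\prod_{j\in T_b(v),\,j\ne v}(\alpha_j-\alpha_v)}+O(\varepsilon).
\end{equation}

Consider the map sending $(\alpha,\omega)$ to all $\lambda_v$ and the squares of the left sides of \eqref{lead}. It is analytic up to and including $\varepsilon=0$. At $\varepsilon=0$ and $\omega_{ij}=1$ its differential is injective. Indeed, the eigenvalues give $\alpha$, and \eqref{lead} gives the first weight on each tree path once the later ones are known. The trees cover every edge. So for small $\varepsilon>0$ the differential is still injective, and all $U_v(b)\ne0$.

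This $A$ equals $M^{-1/2}KM^{-1/2}$ at a point of the reduced model. To find it, take unit masses at the sensors and solve $A_{ij}^2=1/(m_im_j)$ along the forest. Near that point,
\[
\Phi_{bb}(0,\tau)=\frac1{m_b}\sum_v\frac{U_v(b)^2}{\tau+\lambda_v}.
\]
A variation of $(m,k,w)$ that annihilates $\Phi(0,\cdot)$ fixes each $m_b$, by the behaviour at infinity. It then fixes all poles and residues, and hence $A$. The forest relations show that it fixes $m$, and therefore $k$ and $w$. This proves Assumption 2. Coprimality follows from the one-sensor argument with $w$ fixed.

\emph{Part (c): conclusion.} Apply Theorem 1 and Proposition 2 and undo the scalings. This gives \eqref{cong} for the physical matrices, with $S$ fixing $e_1,e_2,e_3$. The unmeasured rows of $K'$ annihilate the all-ones vector $\mathbf1$. So the unmeasured rows of $K$ annihilate both $\mathbf1$ and $S\mathbf1$, which agree at the sensors. The unmeasured block of $K$ is generically invertible, so $S\mathbf1=\mathbf1$ and $S$ is a permutation matrix.

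If the two graphs are the same, $S$ is an automorphism fixing three nodes of a face. By Whitney's theorem \cite{whi}, an automorphism of a 3-connected planar graph permutes its faces. Two faces share at most two nodes, so this face is preserved, and hence fixed pointwise. Passing to adjacent faces gives $S=I$. Rational identifiability follows as in Step 5 above. \hfill$\blacksquare$

\subsection{Proof of the Lemma}

Take $\theta$ at which $\chi,b_1$ are coprime and the rational inverse is valid.

\emph{Regression.} Append $\delta,\dots,\delta^{(n_\delta-1)}$ to $x$. The extended system is observable from $y_1$. Indeed, $u=0$ and $y_1=0$ give $b_\delta\delta=0$ by \eqref{io}. Then $\delta=0$ by Assumption 3, and $x=0$ since $b_1/\chi$ has degree $2\nu$. So a similarity $T$ brings the extended system to the form
\[
\dot\xi=A_f\xi+v_0y_1+\textstyle\sum_{j=1}^pv_ju_j,\qquad y_1=e_1^{\rm T}\xi .
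\]
Put $v_{p+1}=\xi(0)$. The vector $e_N$ is cyclic for $A_f$, so each $v$ equals $\Pi(v)e_N$, where $\Pi(v)$ is a polynomial in $A_f$ depending linearly on $v$. By \eqref{fil},
\begin{equation}\label{xi}
\xi=\textstyle\sum_{j=0}^{p+1}\Pi(v_j)\zeta_j .
\end{equation}
Applying $T^{-1}$ defines $\Psi$ and $\eta$.

\emph{Rationality.} The map $v\mapsto e_1^{\rm T}\Pi(v)$ is injective, because $(e_1^{\rm T},A_f)$ is observable. Thus all $v_j$ are linear functions of the first row of $\eta$. The vector $v_0$ gives the characteristic polynomial $\chi\rho$ of the extended system.

Delete the last filter and substitute $y=\eta\varphi$ into the others. By \eqref{xi} with $\xi(0)=0$, the result is a realization of $G_\theta$. So the Markov parameters are polynomials in $\eta$, and $\theta$ is rational in $\eta$. Hence so are $\chi$, the quotient $\rho$, the matrix $T^{-1}$, and finally $\Psi$. The denominators come from the rational inverse, $\det M$ and the observability determinant, all of which are nonzero. Clearing them gives $\mathcal P$ and $\mathcal Q$.

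\emph{Excitation.} Suppose that $\sum_jc_j^{\rm T}\zeta_j=0$ on $(0,t_e)$. Applying the characteristic polynomial of $A_f$ gives
\[
\beta_0y_1+\textstyle\sum_{j=1}^p\beta_ju_j=0,\qquad
\beta_j=c_j^{\rm T}{\rm adj}(sI-A_f)e_N .
\]
Here $\deg\beta_j<N$, and $\beta_j=0$ only if $c_j=0$. Apply $\chi\rho$ and use \eqref{io}. This produces a relation of order less than $2N$ among the inputs, so Assumption 4 gives $\beta_0b_j+\chi\beta_j=0$ for every $j$.

By coprimality, $\beta_0=\chi r$ and $\beta_j=-rb_j$ with $\deg r<n_\delta$. The displayed relation becomes $rb_\delta\delta=0$. Since $\rho$ is minimal and coprime with $b_\delta$, it divides $r$, so $r=0$. Thus $c_0=\dots=c_p=0$. Finally, $c_{p+1}^{\rm T}e^{A_ft}e_N=0$ forces $c_{p+1}=0$. \hfill$\blacksquare$

\end{document}
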